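\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\newcommand{\gW}{\gamma_{\mathrm W}}
\newcommand{\gU}{\gamma_{\mathrm U}}
\newcommand{\gM}{\gamma_{\mathrm M}}

\begin{document}

\begin{frontmatter}
\title{Sharp thresholds for nontrivial solutions of the Bellman optimality equation for the repeated harmony game with arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooperation is both dominant and efficient in the harmony game. Nevertheless, Komatsu recently showed that the Bellman optimality equation of the repeated game has a symmetric memory-1 solution without ties, other than All-C, precisely when the discount factor exceeds $(S-P)/(R-P)$. In this study, we determine exactly when All-C is the only solution, with no assumption on symmetry, memory, or ties. For deterministic memory-$n$ strategies, the threshold is $(S-P)/(R-P)$ for every $n$. For unrestricted strategies, we obtain the threshold in closed form for every harmony game. It can be much smaller, and a single bit of internal state can suffice to reach it. For randomized strategies of finite memory, we obtain a third exact threshold when $T\ge S$. In addition, we complete the list of symmetric memory-1 solutions by including those with ties, which exist on an open set of parameters.
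\end{abstract}
\end{frontmatter}

\section{Introduction}

A standard way to resolve a social dilemma is to modify the rewards so that cooperation becomes individually attractive \cite{Fehr2000,Yang2020}. When the agents learn through repeated play, one must also ask which other behaviors remain self-consistent after the modification. The Bellman optimality equation is a natural tool for this question. Usui and Ueda found its symmetric deterministic memory-1 solutions for the prisoner's dilemma \cite{Usui2021}, and Meylahn and Janssen studied memory-1 best responses in several $2\times2$ games \cite{Meylahn2022}. For memory 2, Ueda gave a necessary condition and three examples \cite{Ueda2023}. In a related direction, Lesigang et al.\ characterized the symmetric reactive Nash equilibria of undiscounted additive games \cite{Lesigang2026}.

The most favorable outcome of such a modification is the harmony game. Komatsu \cite{Komatsu2026} proved that its symmetric memory-1 solutions without ties are All-C, Win-stay Lose-shift (WSLS) \cite{Nowak1993} for $\gamma>\frac{S-P}{R-P}$, and Frequent Handshake (FH) for $\gamma>\frac{S-P}{R-S}$. Here, $\gamma$ is the discount factor. This leaves open whether All-C remains the only solution below the WSLS threshold when richer strategies are allowed. Folk theorems \cite{Fudenberg1986}, including those for bounded memory \cite{Mailath2011,Barlo2016}, do not answer this question because they concern $\gamma$ close to 1. At a fixed $\gamma$, Berg and Kitti computed pure equilibria of symmetric $2\times2$ games \cite{Berg2013}, and Berg and Schoenmakers developed a construction of mixed equilibria \cite{Berg2017}. Berg and K\"arki studied the discount factor above which \emph{all} feasible and individually rational payoffs are equilibrium payoffs \cite{Berg2018}. To our knowledge, the discount factor at which the \emph{first} nontrivial equilibrium of the harmony game appears has not been determined.

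This study determines that value for every harmony game, allowing asymmetric, randomized, and arbitrarily history-dependent strategies. We also determine the corresponding value for deterministic strategies of each memory length and, when $T\ge S$, for randomized strategies of finite memory. The three values can all differ. Above each of them, we construct a symmetric solution in which defection never dies out.

Sec.~\ref{model} describes the model. Sec.~\ref{Bellman} states the main theorem, proves the limitations on solutions, and constructs solutions that match them. Sec.~\ref{examples} gives numerical examples, and Sec.~\ref{summary} is a summary. In \ref{memory1}, we list all symmetric memory-1 solutions, including those with ties.

\section{Model}\label{model}

At each step, agents A and B choose $C$ or $D$. The joint action is an element of $Z=\{CC,CD,DC,DD\}$, with A's action written first. In this order, A's rewards $r_A$ are $R,S,T,P$, and B's rewards $r_B$ are $R,T,S,P$. We assume $R>T>P$, $R>S>P$, and $0<\gamma<1$. We write
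\begin{equation}
s=R-S,\qquad t=R-T,\qquad p=R-P,\qquad \rho=\min(s/t,\,t/s),
\end{equation}
so that $0<s<p$ and $0<t<p$.

The agents observe a state $h$ in a set $H$. After the joint action $z$, the state changes to a state denoted by $h\cdot z$. In the \emph{memory-$n$} model, $H=Z^n$ records the last $n$ joint actions, and $h\cdot z$ is obtained by appending $z$ and deleting the oldest entry. In the unrestricted model, $H$ and its update rule are arbitrary. This includes finite automata and the set of all finite histories.

In state $h$, agents A and B independently choose $D$ with probabilities $x(h)$ and $y(h)$, respectively. The pair $(x,y)$ is
\begin{itemize}
\item \emph{nontrivial} if it differs from All-C, which is $x\equiv y\equiv0$;
\item \emph{persistent} if, from every state, $D$ is played infinitely often with probability one;
\item \emph{symmetric} if $x(h)=y(\bar h)$ for an involution $h\mapsto\bar h$ with $\overline{h\cdot z}=\bar h\cdot\bar z$.
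\end{itemize}
Here, $\bar z$ exchanges the two actions in $z$. In the memory-$n$ model, $\bar h$ exchanges them in every entry.

\section{Bellman optimality equation and its nontrivial solutions}\label{Bellman}

As in Ref.~\cite{Komatsu2026}, we do not include exploration noise. The Bellman optimality equation is
\begin{equation}\label{BOE}
\begin{aligned}
Q_A(h,a)&=E_{b}\Big[r_A(ab)+\gamma\max_{a'}Q_A(h\cdot ab,a')\Big],\\
Q_B(h,b)&=E_{a}\Big[r_B(ab)+\gamma\max_{b'}Q_B(h\cdot ab,b')\Big],
\end{aligned}
\end{equation}
where the opponent's action is drawn from its strategy at $h$. We call $(x,y)$ a \emph{solution} if bounded functions $Q_A,Q_B$ satisfy Eq.~(\ref{BOE}) at every state and each agent uses only actions that maximize its Q-function. When $H$ is the set of all histories, the solutions are the subgame perfect equilibria. A solution is \emph{tie-free} if $Q_i(h,C)\ne Q_i(h,D)$ for all $i$ and $h$. Such a solution is deterministic.

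We now define the thresholds. First, let
\begin{equation}\label{thresholds}
\gW=\frac{S-P}{R-P},\qquad
\gU=\begin{cases}\dfrac{t}{s}&(T\ge S),\\[3mm]
\dfrac{2t}{s+\sqrt{4t^2-3s^2}}&(T<S).\end{cases}
\end{equation}
With $c=\max\{0,(t^2-s^2)/t\}$, these numbers are characterized by
\begin{equation}\label{equiv}
\gamma\ge\gW\iff \frac{s}{1-\gamma}\ge p,\qquad\quad
\gamma\ge\gU\iff \gamma s+\gamma^2c\ge t .
\end{equation}
Next, let
\begin{equation}\label{Phi}
\Phi(\gamma)=\frac{s}{1-\gamma}+\frac{s\,\big(\max\{0,\sqrt\gamma-\sqrt\rho\}\big)^2}{(1-\gamma)^2}.
\end{equation}
This function increases continuously from $s$ to $\infty$. We denote the unique root of $\Phi(\gamma)=p$ by $\gM$. Note that $\gM\le\gW$.

\begin{thm}\label{main}
The following statements hold without any assumption of symmetry.
\begin{enumerate}
\item[(i)] For every $n\ge1$, a nontrivial deterministic memory-$n$ solution exists if and only if $\gamma\ge\gW$.
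\item[(ii)] In the unrestricted model, a nontrivial solution exists if and only if
\[
\gamma\ge\gamma_\ast\equiv\min(\gW,\gU).
\]
\item[(iii)] Let $\gamma<\gW$. If a nontrivial memory-$n$ solution exists, then
\begin{equation}\label{nec}
\Phi(\gamma)-p\ge\gamma^{n+1}\min(s,t).
\end{equation}
If $T\ge S$, such a solution exists whenever
\begin{equation}\label{suf}
\Phi(\gamma)-p\ge\frac{\gamma^ns}{1-\gamma}.
\end{equation}
Hence, for $T\ge S$ and $\gamma<\gW$, a nontrivial memory-$n$ solution exists for some $n$ if and only if $\gamma>\gM$.
\end{enumerate}
When $\gamma$ is strictly above the respective threshold, these solutions can be chosen symmetric and persistent, with $n$ sufficiently large in (i) and (iii). In (i) and (ii), they can in addition be chosen tie-free and with finitely many states.
\end{thm}

For the proof, we measure rewards by their shortfall from mutual cooperation. The one-step losses $\ell_i=R-r_i$ are
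\[
(\ell_A,\ell_B)=(0,0),\ (s,t),\ (t,s),\ (p,p)\quad\text{for}\quad z=CC,\ CD,\ DC,\ DD .
\]
Define
\begin{equation}
L_i(h)=\frac{R}{1-\gamma}-\max_aQ_i(h,a),\qquad G_i(h,z)=\ell_i(z)+\gamma L_i(h\cdot z).
\end{equation}
We use the usual reduction to one-shot games with continuation values \cite{APS1990}. By Eq.~(\ref{BOE}), $(x(h),y(h))$ is a Nash equilibrium of the $2\times2$ game in which agent $i$ \emph{minimizes} $G_i(h,\cdot)$, and $L_i(h)$ is its expected loss in that equilibrium. Since $L_i$ is bounded, iteration gives
\begin{equation}\label{series}
L_i(h)=E\sum_{k\ge0}\gamma^k\ell_i(z_k),
\end{equation}
where $z_0,z_1,\dots$ is the play starting from $h$. Conversely, define $L_i$ by Eq.~(\ref{series}) for a given pair of strategies. If the Nash condition holds at every state, the pair is a solution.

\subsection{Limitations on the solutions}\label{limitation}

We fix a solution and set $M=\sup_{i,h}L_i(h)$. Each statement below also holds with the agents exchanged.

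\begin{lem}\label{basic}
For all $h$ and $z$,
\begin{gather}
0\le L_A(h)\le s\,y(h)+\gamma M,\qquad M\le\frac{s}{1-\gamma},\label{upper}\\
L_A(h)\ge\rho L_B(h),\qquad G_A(h,z)\ge\rho\,G_B(h,z).\label{cone}
\end{gather}
\end{lem}

\begin{pf}
By choosing $C$ at $h$, agent A loses at most $s\,y(h)+\gamma M$. The same argument for B gives $M\le s+\gamma M$. The remaining inequalities follow from Eq.~(\ref{series}), because $\ell_A(z)\ge\rho\,\ell_B(z)\ge0$ for every $z$. \qed
\end{pf}

\begin{lem}\label{noDD}
Let $\gamma<\gW$. If $y(h)>0$, then $x(h)<1$ and $G_B(h,CD)\le G_B(h,CC)$.
\end{lem}

\begin{pf}
Since $D$ is optimal for B,
\[
(1-x(h))\big[G_B(h,CD)-G_B(h,CC)\big]+x(h)\big[G_B(h,DD)-G_B(h,DC)\big]\le0 .
\]
The second bracket is positive, because
\[
G_B(h,DC)\le s+\gamma M\le \frac{s}{1-\gamma}<p\le G_B(h,DD).
\]
Both conclusions follow. \qed
\end{pf}

\begin{lem}\label{general}
If $\gamma<\gW$ and the solution is nontrivial, then $\gamma\ge\gU$.
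\end{lem}

\begin{pf}
Nontriviality gives $M>0$. We may assume $M=\sup_hL_A(h)$. Take any $h$ with $L_A(h)>\gamma M$. We have $G_A(h,CC)\le\gamma M$ and
\[
L_A(h)\le(1-y(h))\,G_A(h,CC)+y(h)\,G_A(h,CD).
\]
Therefore, $y(h)>0$ and $G_A(h,CD)\ge L_A(h)$. Lemma~\ref{noDD} then gives
\begin{equation}\label{tM}
t\le G_B(h,CD)\le G_B(h,CC)\le\gamma M .
\end{equation}
Writing $h'=h\cdot CD$, we obtain
\begin{equation}\label{lower}
tL_A(h)-\gamma sM\le t\,G_A(h,CD)-s\,G_B(h,CD)=\gamma\big[tL_A(h')-sL_B(h')\big].
\end{equation}
We claim that
\begin{equation}\label{claim}
tL_A(h')-sL_B(h')\le c\,\gamma M .
\end{equation}

If $t\le s$, then $c=0$ and $\rho=t/s$, so the claim follows from Eq.~(\ref{cone}).

Suppose $t>s$. Eqs.~(\ref{upper}) and (\ref{tM}) give $s+t\le s/(1-\gamma)<p$. For every joint action $z=ab$, we have
\begin{equation}\label{stage}
t\,\ell_A(z)-s\,\ell_B(z)\le c\,\big[\ell_A(z)-s\,\mathbf 1(b=D)\big].
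\end{equation}
Indeed, both sides vanish for $CC$ and $CD$, and both equal $t^2-s^2$ for $DC$. For $DD$, the right side minus the left side is $s(t-s)(p-s-t)/t>0$. Take the expected discounted sum of Eq.~(\ref{stage}) along the play from $h'$, and drop the indicator terms after the first step. By Eq.~(\ref{upper}),
\[
tL_A(h')-sL_B(h')\le c\,\big[L_A(h')-s\,y(h')\big]\le c\,\gamma M ,
\]
which proves the claim.

Eqs.~(\ref{lower}) and (\ref{claim}) give $tL_A(h)\le(\gamma s+\gamma^2c)M$. Letting $L_A(h)$ approach $M$, we obtain $t\le\gamma s+\gamma^2c$, that is, $\gamma\ge\gU$. \qed
\end{pf}

Finite memory imposes a further limitation. An agent that is supposed to defect alone can keep cooperating until its deviation has been forgotten. That bounded memory can confuse deviations with regular play is a known obstacle \cite{Barlo2016}, and the next lemma quantifies it for this game. For $0<y\le1$, put
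\begin{equation}\label{f}
f(y)=\frac1{1-\gamma+\gamma y}-\rho\,\frac{1-y}{y}
=\frac{1+\rho-\gamma/\eta-\rho\eta}{1-\gamma},\qquad \eta=\gamma+\frac{1-\gamma}{y}.
\end{equation}
The variable $\eta$ ranges over $[1,\infty)$, and $f$ is largest at $\eta=\max(1,\sqrt{\gamma/\rho})$. Substitution gives
\begin{equation}\label{maxf}
f(1)=1,\qquad \frac{s}{1-\gamma}\max_{0<y\le1}f(y)=\Phi(\gamma).
\end{equation}

\begin{lem}\label{recall}
Let $\gamma<\gW$, and let $o=(CC,\dots,CC)$. Every nontrivial memory-$n$ solution satisfies $0<x(o)<1$ and $0<y(o)<1$. If such a solution exists, Eq.~(\ref{nec}) holds.
\end{lem}

\begin{pf}
Suppose $y(o)=0$. Since $o\cdot CC=o$, we have $L_A(o)\le\gamma L_A(o)$. Thus $L_A(o)=0$, and $L_B(o)=0$ by Eq.~(\ref{cone}). Now let $h$ be any state such that both losses vanish at $h\cdot CC$. Then $G_B(h,CD)\ge t>0=G_B(h,CC)$, so $y(h)=0$ by Lemma~\ref{noDD}. Likewise $x(h)=0$, and both losses vanish at $h$. Every state becomes $o$ after $n$ steps of $CC$. By induction the solution is All-C, which is a contradiction.

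Hence $y(o)>0$, and similarly $x(o)>0$. By Lemma~\ref{noDD}, both are less than 1.

Write $y=y(o)$ and $w=G_A(o,CD)$, so that $0<w\le s/(1-\gamma)$. Exchanging the agents if necessary, we may assume $w\le G_B(o,DC)$. Eq.~(\ref{cone}) then gives $G_A(o,DC)\ge\rho w$. Both actions are optimal for A at $o$, so
\begin{equation}\label{indiff}
L_A(o)=(1-y)\gamma L_A(o)+yw=(1-y)\,G_A(o,DC)+y\,G_A(o,DD).
\end{equation}
The first equality gives $L_A(o)=yw/(1-\gamma+\gamma y)$. Substituting this into the second and using Eq.~(\ref{maxf}), we obtain
\begin{equation}\label{almost}
p+\gamma L_A(o\cdot DD)=G_A(o,DD)\le wf(y)\le\Phi(\gamma).
\end{equation}
Eq.~(\ref{indiff}) also shows that $L_A(o)\ge t$. Moreover, every state satisfies
\[
L_A(h)\ge\min_zG_A(h,z)\ge\min\{s,\,t,\,\gamma L_A(h\cdot CC)\}.
\]
Applying this $n$ times gives $L_A(h)\ge\gamma^n\min(s,t)$ for all $h$. Together with Eq.~(\ref{almost}), this proves Eq.~(\ref{nec}). \qed
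\end{pf}

Lemma~\ref{general} proves the necessity in Theorem~\ref{main}(ii). Lemma~\ref{recall} proves it in (i) and (iii).

\subsection{Explicit solutions}\label{explicit}

We next construct solutions in four cases. We abbreviate
\[
\alpha=\frac{s}{1-\gamma},\qquad\beta=\frac{t}{1-\gamma}.
\]

\subsubsection{The case $\gamma\ge\gW$}\label{caseW}

In WSLS, both agents choose $C$ if the last joint action was $CC$ or $DD$, and $D$ otherwise. This is a memory-$n$ strategy for every $n$. The loss is $0$ where $C$ is prescribed and $p$ where $D$ is prescribed. Deviating gives $t+\gamma p$ and $s+\gamma p$, respectively. Thus WSLS is a solution if and only if $\gamma\ge\gW$, in agreement with Ref.~\cite{Komatsu2026}.

To obtain a persistent solution, we extend FH to memory $n$. Both agents choose $C$ if $h$ ends with $DD\,(CC)^j$ for some $0\le j\le n-1$, and $D$ otherwise. The play then cycles through one step of $DD$ and $n$ steps of $CC$. Where $D$ is prescribed, the loss is $\Lambda=p/(1-\gamma^{n+1})$, and deviating gives $s+\gamma\Lambda$. Where $C$ is prescribed, the loss is $\gamma^{n-j}\Lambda$, and deviating gives the larger loss $t+\gamma\Lambda$. This strategy is therefore a solution if and only if $(1-\gamma)\Lambda\le s$, that is,
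\begin{equation}\label{FHn}
\gamma+\gamma^2+\dots+\gamma^n\ge\frac{S-P}{R-S}.
\end{equation}
It is tie-free when the inequality is strict. The case $n=1$ is FH. For every $\gamma>\gW$, the strict inequality holds when $n$ is sufficiently large.

\subsubsection{The case $T>S$ and $\gamma\ge\gU$}\label{caseU1}

Let $H$ consist of two states, one prescribing $CD$ and the other $DC$. The state switches when $CC$ is played and is otherwise unchanged. The cooperator loses $\alpha$, and deviating gives $p+\gamma\alpha>\alpha$. The defector loses $\beta$, and deviating gives $\gamma\alpha$. Hence this symmetric and persistent pair is a solution when $\gamma\ge t/s$. It is tie-free when $\gamma>t/s$.

\subsubsection{The case $T<S$ and $\gamma\ge\gU$}\label{caseU2}

Here $\rho=s/t$, and unilateral defection hurts the defector more than its opponent. We therefore let the punisher defect only once, after which the punished agent must itself defect at prescribed times. Any deviation restarts a punishment, as in Abreu's simple strategies \cite{Abreu1988}.

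Given a sequence $e_1,e_2,\ldots\in\{0,1\}$, let $H=\{A,B\}\times\{0,1,2,\dots\}$. State $(A,0)$ prescribes $CD$. For $k\ge1$, state $(A,k)$ prescribes $DC$ if $e_k=1$ and $CC$ if $e_k=0$. State $(B,k)$ prescribes the mirror image of $(A,k)$. If agent $i$ alone deviates, the next state is $(i,0)$. Otherwise, $k$ increases by one. This pair is symmetric. Put
\[
u_k=t\sum_{j\ge0}\gamma^je_{k+j},\qquad m=s+\gamma u_1 .
\]
The losses $(L_A,L_B)$ are $(m,\,t+\gamma\rho u_1)$ at $(A,0)$ and $(u_k,\rho u_k)$ at $(A,k)$ for $k\ge1$. We claim that the pair is a solution if
\begin{equation}\label{IC}
t+\gamma\rho u_1\le\gamma m,\qquad u_k\le\gamma m\quad(k\ge1).
\end{equation}
Indeed, every deviation gives a loss of at least $\gamma m$. Under Eq.~(\ref{IC}), the only loss exceeding $\gamma m$ is that of agent $i$ at $(i,0)$. There, deviating gives $p+\gamma m>s+\gamma u_1=m$. The same comparison shows that the solution is tie-free if all inequalities in Eq.~(\ref{IC}) are strict.

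To find a suitable sequence, choose $u$ with
\begin{equation}\label{interval}
\frac{t}{1-\gamma\rho}\le u\le\frac{\gamma s}{1-\gamma^2},
\quad\text{or equivalently,}\quad
t+\gamma\rho u\le u\le\gamma(s+\gamma u).
\end{equation}
Such a $u$ exists precisely when $\gamma\rho+\gamma^2(1-\rho^2)\ge1$, which is $\gamma\ge\gU$ by Eq.~(\ref{equiv}). This inequality also gives $1-\gamma\rho\le\gamma$. Hence $t/\gamma\le u\le t/(1-\gamma)$.

We use the greedy expansion of $u$ \cite{Renyi1957}:
\[
v_1=u,\qquad e_k=\mathbf 1(v_k\ge t),\qquad v_{k+1}=\frac{v_k-te_k}{\gamma}.
\]
Suppose $0\le v_k\le u$. If $e_k=1$, then $0\le v_{k+1}\le(u-t)/\gamma\le u$. If $e_k=0$, then $0\le v_{k+1}<t/\gamma\le u$. Thus all $v_k$ lie in $[0,u]$, and iterating the recursion shows that $u_k=v_k$. Eq.~(\ref{IC}) now follows from Eq.~(\ref{interval}).

If $\gamma>\gU$, choose $u$ so that the inequalities in Eq.~(\ref{interval}) are strict. Replace $(e_k)$ by the periodic sequence whose period consists of $e_1,\dots,e_N$ followed by $N$ zeros. With $\varepsilon=\gamma^Nt/(1-\gamma)$, the new sums $u'_k$ satisfy
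\[
|u'_1-u|\le\varepsilon,\qquad u'_k\le u+\varepsilon\quad(1\le k\le N),\qquad u'_k\le u'_1\quad(N<k\le2N).
\]
For large $N$, they satisfy Eq.~(\ref{IC}) strictly. Identifying the index $2N+1$ with $1$ gives a tie-free solution with finitely many states. It is persistent because $e_1=1$.

\subsubsection{The case $T\ge S$ and $\gM<\gamma<\gW$}\label{caseM}

Here $\beta=\rho\alpha$ and $\alpha<p$. Let $n$ satisfy Eq.~(\ref{suf}), and consider the following equation for $q$:
\begin{equation}\label{q}
\alpha f(q)=p+\gamma^n\mu,\qquad\text{where}\quad \mu=\frac{q\alpha}{1-\gamma+\gamma q}\le\alpha .
\end{equation}
At $q=1$, the left side is smaller than the right side. At the maximizer of $f$, the left side is $\Phi(\gamma)\ge p+\gamma^n\alpha$, which is at least the right side. Hence there is a root $q\in(0,1)$. For this root, Eq.~(\ref{q}) can be written as
\begin{equation}\label{mu}
\mu=(1-q)\gamma\mu+q\alpha=(1-q)\beta+q(p+\gamma^n\mu).
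\end{equation}

Call a string of joint actions a \emph{pause} if it ends with $DD\,(CC)^j$ for some $0\le j\le n-2$. There are no pauses when $n=1$. We define a symmetric memory-$n$ pair by three rules.
\begin{enumerate}
\item If $h$ is a pause, both agents choose $C$.
\item If the last entry of $h$ is $CD$ or $DC$, and the preceding $n-1$ entries are not a pause, both agents repeat their last actions.
\item In every other state, both agents choose $D$ with probability $q$.
\end{enumerate}
We verify that the losses are $\gamma^{n-1-j}\mu$ under rule 1, $\alpha$ for the cooperator and $\beta$ for the defector under rule 2, and $\mu$ under rule 3.

If $h$ is a pause, $CC$ leads to the pause with index $j+1$, or to rule 3 when $j=n-2$. This agrees with the stated losses. A unilateral deviation leads to rule 3 and gives $t+\gamma\mu>\gamma^{n-1-j}\mu$.

If $h$ is not a pause, $CC$ leads to rule 3, and $CD$ and $DC$ lead to rule 2. The action $DD$ leads to a state with loss $\gamma^{n-1}\mu$. Therefore,
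\[
G_A(h,z)=\gamma\mu,\ \ \alpha,\ \ \beta,\ \ p+\gamma^n\mu\quad\text{for}\quad z=CC,\ CD,\ DC,\ DD,
\]
and $G_B(h,z)=G_A(h,\bar z)$. By Eq.~(\ref{mu}), $(q,q)$ is an equilibrium of this game with loss $\mu$. Since $\alpha<p$, the strict best response to $D$ is $C$. Indifference at $q$ then implies that the strict best response to $C$ is $D$. Thus $CD$ and $DC$ are also equilibria, with the stated losses.

The pair is therefore a solution. It is persistent because $n$ consecutive steps of $CC$ lead to rule 3. This completes the proof of Theorem~\ref{main}.

\section{Numerical examples}\label{examples}

Suppose $T\ge S$. If $\frac{R-T}{R-S}\ge\frac{S-P}{R-P}$, the three thresholds coincide. Otherwise, $\Phi(t/s)<p<\Phi(\gW)$, and hence
\[
\gamma_\ast=\frac{R-T}{R-S}<\gM<\gW .
\]
In the latter case, Eqs.~(\ref{nec}) and (\ref{suf}) show that the shortest memory supporting a nontrivial solution diverges as $\gamma\downarrow\gM$, according to
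\[
n_{\min}=\frac{\log(\Phi(\gamma)-p)}{\log\gamma}+O(1).
\]

\begin{table}[h]
\centering
\begin{tabular}{cccc}
$(R,T,S,P)$ & deterministic & randomized & unrestricted\\
 & memory $n$ & finite memory & \\ \hline\hline
$(3,2,1,0)$ & $1/3$ & $1/3$ & $1/3$\\ \hline
$(21,20,11,0)$ & $11/21\approx0.524$ & $\approx0.428$ & $1/10$\\ \hline
$(100,93,95,0)$ & $0.95$ & between $0.937$ and $0.95$ & $7/8$\\ \hline
\end{tabular}
\caption{Discount factors at which nontrivial solutions appear.}\label{table}
\end{table}

Table~\ref{table} evaluates the thresholds for three games. The first was used in the simulations of Ref.~\cite{Komatsu2026}. For this game, All-C is the only solution of any kind below the WSLS threshold. In the second game, the two-state solution of Sec.~\ref{caseU1} exists for $\gamma\ge0.1$. Yet All-C is the only memory-$n$ solution, for every $n$, up to $\gamma\approx0.428$.

The second game also shows that ties need not be accidental. Take $\gamma=1/2<\gW$ and $n=1$, so that $\alpha=20$ and $\beta=2$. The strategy of Sec.~\ref{caseM} repeats its own action after $CD$ or $DC$, and defects with probability $q$ after $CC$ or $DD$. In the variable $\eta$ of Eq.~(\ref{f}), Eq.~(\ref{q}) becomes $4\eta^2-23\eta+30=0$. The roots give $q=1/3$ and $q=2/13$. For $q=1/3$, we have $\mu=10$, and Eq.~(\ref{mu}) reads
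\[
10=\tfrac23\cdot5+\tfrac13\cdot20=\tfrac23\cdot2+\tfrac13\cdot26 .
\]
Both roots are simple, so both solutions survive small changes of $R,T,S,P$, and $\gamma$.

\section{Summary}\label{summary}

We proved that All-C is the only solution of the Bellman optimality equation for the repeated harmony game if and only if $\gamma<\min(\gW,\gU)$. Below the WSLS threshold $\gW$, neither asymmetry nor longer memory creates a new deterministic memory-$n$ solution. Randomization or an internal state can create one. Consequently, rewards that exclude defection for one class of agents may fail to exclude it for another.

For $T<S$, the deterministic memory-$n$ and unrestricted thresholds are exact, but we have only located the threshold for randomized finite memory between $\max(\gamma_\ast,\gM)$ and $\gW$. Our results concern the existence of solutions. The effect of exploration noise, and the probability that a learning algorithm reaches each solution, remain to be studied.

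\appendix

\section{All symmetric memory-1 solutions}\label{memory1}

A symmetric memory-1 pair is specified by $\mathbf y=(y_{CC},y_{CD},y_{DC},y_{DD})$, where $y_h=y(h)=x(\bar h)$. In the following list, $0<q<1$. The tie-free members are (a), and (b) with strict inequalities, which recovers the result of Ref.~\cite{Komatsu2026}. Family (e) is the counterpart of the equalizer and belief-free strategies known for the prisoner's dilemma \cite{Boerlijst1997,Ely2002}.

\begin{thm}
The symmetric memory-1 solutions are exactly the following.
\begin{enumerate}
\item[(a)] All-C, $\mathbf y=(0,0,0,0)$.
\item[(b)] WSLS, $\mathbf y=(0,1,1,0)$, if $\gamma\ge\frac{S-P}{R-P}$, and FH, $\mathbf y=(1,1,1,0)$, if $\gamma\ge\frac{S-P}{R-S}$.
\item[(c)] $\mathbf y=(q,1,0,q)$, where Eq.~(\ref{mu}) holds with $n=1$ for some $\mu>\beta/\gamma$.
\item[(d)] $\mathbf y=(y_1,y_2,y_2,y_3)$ with at least one entry equal to $q$, where $y_1\in\{0,q,1\}$, $(y_2,y_3)\in\{(1,0),(q,0),(1,q)\}$, and
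\[
(1-q)\big[t+\gamma(v_2-v_1)\big]=q\big[\gamma(v_2-v_3)-(p-s)\big]>0 .
\]
Here, $(v_1,v_2,v_3)$ is the unique solution of $v_j=\lambda(y_j)$, with
\[
\lambda(0)=\gamma v_1,\quad\lambda(q)=(1-q)\gamma v_1+q(s+\gamma v_2),\quad\lambda(1)=p+\gamma v_3 .
\]
\item[(e)] Any $\mathbf y\in[0,1]^4$ such that, with $\Delta=s/[1-\gamma(y_{CD}-y_{CC})]$,
\[
\gamma\Delta\,(y_{CC}-y_{DC})=t,\qquad\gamma\Delta\,(y_{CD}-y_{DD})=p-s .
\]
\end{enumerate}
\end{thm}

\begin{pf}
With memory 1, $g_z=G_A(h,z)=G_B(h,\bar z)$ does not depend on $h$. Put $d_0=g_{CC}-g_{DC}$ and $d_1=g_{CD}-g_{DD}$. Against an opponent that defects with probability $y$, the advantage of $D$ over $C$ is $d(y)=(1-y)d_0+yd_1$. Every solution has $y_{DD}<1$, since otherwise $L_A(DD)=p/(1-\gamma)$, contrary to Lemma~\ref{basic}. In particular, $d(y_{DD})\le0$. We distinguish four cases.

\emph{Case $d_0\le0$ and $d_1<0$.} Since $d(y)<0$ for $y>0$, we have $y_{CC}=0$. Then $L_A(CC)=0$ and $d_0<0$, which gives (a). All-C is always a solution.

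\emph{Case $d_0>0$.} Here $d_1<0$, and $d$ has a root $q\in(0,1)$. The one-shot equilibria are $CD$, $DC$, and $(q,q)$, so $y_{CC}=y_{DD}=q$. Let $\mu=L_A(CC)$. The relation $\mu=(1-q)\gamma\mu+qg_{CD}$ gives $g_{CD}\ge\mu$, whereas $d_0>0$ gives $L_A(DC)<\mu$. Hence the equilibrium played in state $DC$ is $DC$. It follows that $\mathbf y=(q,1,0,q)$ and $g=(\gamma\mu,\alpha,\beta,p+\gamma\mu)$, which gives (c). Conversely, the conditions in (c) say that $d(q)=0$ and $d_0>0$, so the prescribed profiles are equilibria.

\emph{Case $d_0\le0\le d_1$, not both zero.} Here $d$ is strictly increasing. An equilibrium with $x<y$ would require $d(x)\ge0\ge d(y)$, which is impossible, and the same holds for $y<x$. Thus, in every state, $x=y$ is $0$, $1$, or the interior root $q$ of $d$ if there is one. We can write $\mathbf y=(y_1,y_2,y_2,y_3)$, with corresponding losses $v_j=\lambda(y_j)$. This linear system has a unique solution because it is a $\gamma$-contraction.

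The inequality $d_1\ge0$ gives $v_2>v_3$, so $y_2\ne y_3$. If $(y_2,y_3)=(0,q)$, then $v_3=(1-q)v_2+q(s+\gamma v_2)\ge v_2$ by Lemma~\ref{basic}, a contradiction. This leaves the three pairs listed in (d). If no entry equals $q$, the strategy is WSLS or FH, and Sec.~\ref{caseW} gives (b). Otherwise, $d(q)=0$ and $d_0<0$, which is the displayed condition in (d). Conversely, this condition makes $CC$, $DD$, and $(q,q)$ equilibria.

\emph{Case $d_0=d_1=0$.} Here $L_A(h)=g_{CC}+\Delta y_h$, where $\Delta=g_{CD}-g_{CC}$. Substituting this into the definition of $g$ gives $\Delta=s+\gamma\Delta(y_{CD}-y_{CC})$. The equations $d_0=d_1=0$ then become those in (e). Conversely, under (e), the function $L_A(h)=\Delta[y_h+\gamma y_{CC}/(1-\gamma)]$ satisfies the Bellman equation with both actions optimal in every state. \qed
\end{pf}

\end{document}
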